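# On the Extrapolation Problem in Stochastic Programming: Linear Recourse of Random Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear recourse problem with $m$ rows, a nonempty bounded dual set and optimal values in $[0,1]$ is enlarged by exchangeable random blocks of columns. The expected cost with $j$ blocks is to be estimated from $n$ independent scenarios having only $k$ blocks each, $m\le k<j$. It is proved that, when $m\to\infty$ and $m=o(\log n)$, the minimax error jumps from $0$ to $1/2$ at an explicit size $j^*$. This size is asymptotic to $k\log n/m$ if $\log n=o(k)$, and equals $k^2/m$ if $n\ge4^k$. For blocks of a single column the transition lies between $j^*$ and $2j^*$. For fixed $m$ and $n\to\infty$, the error tends to zero exactly when $j=o(k\min\{k,\log n\})$.

**Key words:** Stochastic Programming, Random Recourse, Extrapolation, Minimax Estimation.

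# 1 Introduction

A long-term plan is usually carried out with more options than were known when it was drawn up. A two-stage model can reflect this by letting the second stage grow. Consider the problem

$$\min_{x\in X}\,[c^Tx+F_j(x)],\qquad F_j(x)=\int f_j(x,\omega)P(d\omega),\tag{1.1}$$

whose second stage

$$f_j(x,\omega)=\min\Big\{\sum_{i=0}^j q_i(\omega)^Ty_i\ \Big|\ \sum_{i=0}^jW_i(\omega)y_i=b(x,\omega),\ y_i\ge0\Big\}\tag{1.2}$$

has $m$ rows. We call the finite block of columns $\xi_i=(q_i,W_i)$ a *technology*. The block $\xi_0$ is available from the start, and $\xi_1,\xi_2,\dots$ are new.

Pflug, Ruszczyński and Schultz [16] studied recourse problems with a random number of columns. They showed that the expected cost decreases with the size, and that empirical means converge uniformly in $x$ when the sample has the true size distribution. However, the scenarios that can be recorded may be much smaller than those that matter. We therefore ask: *given $n$ independent scenarios with $k$ new technologies each, up to which size $j$ can $F_j$ be approximated?*

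Some link between early and late technologies is needed, and we assume that they are exchangeable. The technologies of one scenario may thus share a hidden environment, so columns from different scenarios cannot simply be pooled. We also assume nonempty bounded dual sets and costs in $[0,1]$. No smoothness or nondegeneracy is required.

To state the answer, put

$$I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad 0\le t\le1,$$

$$\rho=\max\{r\in[0,k]:\ 2kI(r/k)\le\log n\},\qquad j^*=\rho^2/m.\tag{1.3}$$

Let $m\le k<j$, $m\to\infty$ and $m=o(\log n)$. We shall show that for $j\le(1-\epsilon)j^*$ one affine formula in the optimal values of sampled subproblems approximates $F_j$ in all such models. For $j\ge(1+\epsilon)j^*$ no method is asymptotically better in the worst case than guessing $1/2$, even if it inspects all sampled columns. The size $j^*$ grows like $k\log n/m$ while $\log n=o(k)$, and it stops growing at $k^2/m$ when $n=4^k$. The negative result uses two opposite columns per technology. With single columns, as in [16], we prove it beyond $2j^*$. We also treat fixed $m$, and we estimate the error left by an unlimited sample in terms of a hypergeometric probability.

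Earlier work on sampled columns or constraints bounds the violation probability [3] or the gap to the complete problem [1, 12]. Closer to our question are [22] and [7], on the probability that the convex hull of independent random points contains the origin. Theorem 8 of [7] bounds this probability for $j$ points from both sides in terms of its value for $k$ points, but the two bounds differ by the factor $2^{j-k}$. We know of no earlier determination of the range of extrapolation for optimal values.

Our proof reduces the question to a scalar problem with well-known relatives. For $m=1$ it is a version of the unseen species problem [5], for which logarithmic extrapolation was established in [14]; see [6, 17] for extensions. The scale $\min\{k,\sqrt{k\log n}\}$ occurs in the estimation of binomial mixtures [21]. These works suggest our order of magnitude for fixed $m$, and we take from them the pairing of polynomial estimators with moment matching. The degree $\sqrt{mj}$ is familiar, up to constants, from approximate inclusion-exclusion and threshold functions [9, 15]. The constant in $k^2/m$ corresponds to the gap $[0,(m/k)^2]$ for Lorentz's incomplete polynomials (see [18]). The new points are that this scalar problem governs linear recourse from above and from below, the sharp threshold (1.3), and the error formula of Theorem 4.3.

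# 2 The extrapolation problem

Until section 6 the decision $x$ is fixed and omitted. For a finite set $S\subset\{1,2,\dots\}$, let $f_S$ be the optimal value of the second stage with the technologies $\xi_0$ and $\xi_i$, $i\in S$. Put

$$U_i=\{u:\ W_i^Tu\le q_i\},\qquad U_S=U_0\cap\bigcap_{i\in S}U_i .$$

Our assumptions are as follows.

**(A1)** Almost surely, $U_0$ is bounded and all the sets $U_S$ are nonempty.

**(A2)** The law of $(b,\xi_0,\xi_1,\xi_2,\dots)$ is invariant under finite permutations of $\xi_1,\xi_2,\dots$

**(A3)** Almost surely, $0\le f_j\le1$ for all $j\ge0$.

By (A1) and duality,

$$f_S=\max\{b^Tu:\ u\in U_S\}.\tag{2.1}$$

**Definition 2.1.** For $m\le k<j$ the *extrapolation error* is

$$R=R(m,n,k,j)=\inf_{\hat F}\ \sup\ E|\hat F-F_j| .$$

The infimum runs over measurable functions of $n$ independent copies of $(b,\xi_0,\dots,\xi_k)$, and the supremum over all models with $m$ rows satisfying (A1)-(A3). We write $R'$ for the same quantity when each new technology has a single column.

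Clearly $R'\le R\le1/2$, and both errors are nonincreasing in $n$.

Below, $C$ denotes positive absolute constants. For functions $\|\cdot\|$ is the supremum norm on $[0,1]$, and for measures it is the total variation. Define

$$B_{k,a}(\theta)=\binom ka\theta^a(1-\theta)^{k-a},\qquad H_j=\sum_{a=m}^jB_{j,a},\qquad \mathcal Q_r=\operatorname{span}\{\theta^m,\dots,\theta^r\}.$$

Since $H_i(0)=0$ and $H_i'(\theta)=m\binom im\theta^{m-1}(1-\theta)^{i-m}$, the polynomials $H_m,\dots,H_r$ form a basis of $\mathcal Q_r$. Let $h_{k,i}(a)$ be the probability that a random $i$-element subset of $k$ objects contains at least $m$ of $a$ marked ones. Then

$$H_i=\sum_{a=m}^kh_{k,i}(a)B_{k,a},\qquad m\le i\le k.\tag{2.2}$$

We shall also need the estimate ([2], Lemma 4.7.1)

$$B_{k,a}(a/k)\ge\big(8a(1-a/k)\big)^{-1/2},\qquad 0<a<k.\tag{2.3}$$

The next two lemmas adapt known ideas. The first is a relative form of Wegner's collapsing argument [23]. The second gives inequalities of the kind found in the upper bound theorem and its extensions [8, 11, 22]. We include proofs that cover degenerate problems. An *interval* $[S^-,S^+]$ is the family of all sets $S$ with $S^-\subseteq S\subseteq S^+$.

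**Lemma 2.2.** *Let $D\subseteq D'\subset\mathbb R^d$ be compact convex sets, let $K_1,\dots,K_l\subseteq\mathbb R^d$ be closed convex sets, and put $K_S=\bigcap_{i\in S}K_i$. Then the members of*

$$\mathcal S=\{S:\ D'\cap K_S\neq\emptyset,\ D\cap K_S=\emptyset\}$$

*having at least $d$ elements can be partitioned into intervals $[S^-,S^+]$ with $|S^-|=d$.*

**Proof.** We may discard empty sets $K_i$. Let $\mathcal K=\{S: D'\cap K_S\ne\emptyset\}$. For $\epsilon\in(0,\infty)^l$ put $K_i^\epsilon=\{u:\operatorname{dist}(u,K_i)\le\epsilon_i\}$, and define $K_S^\epsilon$ accordingly. If $D=\emptyset$, read $\operatorname{dist}(u,D)$ as $1$.

By compactness there is $\eta>0$ such that, for all $\epsilon\in(0,\eta)^l$, the set $D'\cap K_S^\epsilon$ is empty when $S\notin\mathcal K$, and $\operatorname{dist}(\cdot,D)\ge\eta$ on it when $S\in\mathcal S$. Choose $\delta>0$ with $\delta|u|^2<\eta$ on $D'$, and define

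$$\varphi(u)=\operatorname{dist}(u,D)+\delta|u|^2,\qquad v_S(\epsilon)=\min\{\varphi(u):u\in D'\cap K_S^\epsilon\},\quad S\in\mathcal K .$$

The functions $v_S$ are finite and convex on $(0,\infty)^l$. Fix $\epsilon\in(0,\eta)^l$ at which all of them are differentiable, and group the sets $S\in\mathcal K$ according to their unique minimizer. Since $S\in\mathcal S$ if and only if $v_S(\epsilon)\ge\eta$, the family $\mathcal S$ is a union of groups.

The group with minimizer $u$ has the largest member $S^+=\{i:u\in K_i^\epsilon\}$. Let $S^-$ be the support of $\nabla v_{S^+}(\epsilon)$. For $S$ in the group, $v_S\le v_{S^+}$ with equality at $\epsilon$. Hence the gradients agree there, and $S^-\subseteq S$.

Now increase the coordinates of $\epsilon$ outside $S^-$ until the corresponding sets contain $D'$. By the gradient inequality $v_{S^+}$ does not decrease, so $v_{S^-}(\epsilon)=v_{S^+}(\epsilon)$. The group is therefore $[S^-,S^+]$.

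The sets $K_i^\epsilon$, $i\in S^-$, all contain $u$, but have no common point in $\{u'\in D':\varphi(u')<\varphi(u)\}$. By Helly's theorem, at most $d$ of them already have this property. Their indices form a member of the group, so $|S^-|\le d$.

Finally, classify the members of $[S^-,S^+]$ of size at least $d$ by the $d-|S^-|$ smallest elements of $S\setminus S^-$. Each class is an interval of the required kind. □

Let $\bar f_i$ be the average of $f_S$ over all $i$-element subsets of $\{1,\dots,k\}$. By (A2), $E\bar f_i=F_i$.

**Lemma 2.3.** *Assume* (A1)-(A3). *For almost every scenario there are $\pi_m,\dots,\pi_k\ge0$ with $\sum\pi_a\le1$ and*

$$1-\bar f_i=\sum_{a=m}^k\pi_ah_{k,i}(a),\qquad m\le i\le k.\tag{2.4}$$

*Moreover, there is a probability measure $\nu$ on $[0,1]$ such that $1-F_i=\int H_i\,d\nu$ for all $i\ge m$.*

**Proof.** Fix the scenario and $t\in[0,1]$. For $e\in\{1,\dots,k\}$ let

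$$\mathcal S_e=\{S\subseteq\{1,\dots,k\}\setminus\{e\}:\ f_S>t\ge f_{S\cup\{e\}}\}.$$

If this family is nonempty, then $b\neq0$ and $f_k\le t$. Choose $t'>t$ below all those values $f_S$ that exceed $t$. Every $U_S$ contains a point with $b^Tu\le t$. Hence, by (2.1) and convexity, $f_S>t$ if and only if $U_S$ meets the hyperplane $\Gamma=\{u:b^Tu=t'\}$. Apply Lemma 2.2 in $\Gamma$, with $K_i=U_i\cap\Gamma$, $D'=U_0\cap\Gamma$ and $D=D'\cap U_e$. It partitions the members of $\mathcal S_e$ of size at least $m-1$ into intervals with $|S^-|=m-1$.

Order $\{1,\dots,k\}$ uniformly at random. Let $S_i$ consist of the first $i$ elements, and let $T=\inf\{i:f_{S_i}\le t\}$. For $i\ge m$, the event $\{T=i\}$ is the disjoint union, over $e$ and over these intervals, of the events

$$\{\text{the $i$th element is }e,\ S_{i-1}\in[S^-,S^+]\}.$$

Mark the elements outside $S^+\setminus S^-$, and let $a\ge m$ be their number. The event says that the $m$th marked element is in position $i$, that it is $e$, and that the earlier marked elements form $S^-$. Its probability is

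$$\frac{h_{k,i}(a)-h_{k,i-1}(a)}{m\binom am}.$$

Summation gives $\operatorname{Prob}\{m\le T\le i\}=\sum_a\pi_a(t)h_{k,i}(a)$, with $\pi_a(t)\ge0$ independent of $i$. Since $h_{k,i}(k)=1$, adding $\operatorname{Prob}\{T<m\}$ to $\pi_k(t)$ gives the same representation for $\operatorname{Prob}\{f_{S_i}\le t\}$. Taking $i=k$ shows that $\sum_a\pi_a(t)\le1$. The weights can be taken piecewise constant in $t$, and integration over $[0,1]$ yields (2.4).

The vectors of the form (2.4) make up a compact convex set, which therefore contains $(1-F_i)_{m\le i\le k}$. Place the corresponding weights at the points $a/k$, and the remaining mass at $0$. Comparing sampling with and without replacement gives $|h_{k,i}(a)-H_i(a/k)|\le i^2/k$. So any weak limit point of these measures, as $k\to\infty$, can serve as $\nu$. □

# 3 Reduction to polynomial approximation

Take a constant $\alpha_0$ and a polynomial

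$$Q=\sum_{i=m}^k\alpha_iH_i=\sum_{a=m}^kg_aB_{k,a}\in\mathcal Q_k .$$

For sampled scenarios $s_1,\dots,s_n$ we define the estimator

$$\hat F=1-\alpha_0-\frac1n\sum_{l=1}^n\sum_{i=m}^k\alpha_i\big(1-\bar f_i(s_l)\big).\tag{3.1}$$

**Lemma 3.1.** *Under* (A1)-(A3),

$$|E\hat F-F_j|\le\|H_j-Q-\alpha_0\|,\qquad E|\hat F-E\hat F|\le n^{-1/2}\max_a|g_a| .$$

**Proof.** By Lemma 2.3, $E\hat F-F_j=\int(H_j-Q-\alpha_0)\,d\nu$. By (2.2) and (2.4), the inner sum in (3.1) equals $\sum_a\pi_ag_a$. Its modulus is thus at most $\max_a|g_a|$, which gives the second inequality. □

An estimator that reads the columns might be expected to do better than (3.1). To limit this advantage we use a real version of Shamir's secret sharing scheme [19].

**Example**

Draw $(\Theta,\eta)$ from a given law on $[0,1]\times\{0,1\}$. Let $\bar u=(\bar u_1,\dots,\bar u_{m-1},\eta)$, where the first $m-1$ coordinates are drawn independently and uniformly from $[-L,L]$. Put $b=(0,\dots,0,1)^T$, and let $\xi_0$ be the simple recourse block with

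$$U_0=[-L-2^m,L+2^m]^{m-1}\times[0,1].$$

Given $\Theta$ and $\bar u$, the new technologies are independent. Each is *active* with probability $\Theta$, and otherwise consists of zero columns with zero costs. An active technology draws a node $\tau_i$ uniformly from $[0,1]$ and has the two columns $\pm w(\tau_i)$ with costs $\pm w(\tau_i)^T\bar u$, where $w(\tau)=(1,\tau,\dots,\tau^{m-1})^T$.

Identify vectors with polynomials of degree at most $m-1$. An active technology then requires $u-\bar u$ to vanish at $\tau_i$. With at least $m$ active technologies we have $u=\bar u$, and the cost is $\eta$. With fewer, there is a monic polynomial $v$ of degree $m-1$ which vanishes at all nodes and has all its roots in $[0,1]$. Its coefficients are at most $2^{m-1}$ in modulus, so $\bar u+(1-\eta)v$ is dual feasible and the cost is $1$. Thus (A1)-(A3) hold, and

$$1-F_j=E\,(1-\eta)H_j(\kappa\Theta)\tag{3.2}$$

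with $\kappa=1$.

For a single-column model, keep one of the two columns at random. Each node now prescribes a weak sign for $u-\bar u$. List these signs in the order of the nodes, append a plus sign, and count the sign changes, as in [4].

If there are fewer than $m$ changes, a monic $v$ of degree $m-1$ with roots in $[0,1]$ realizes the signs: put one root at each change and the others at $0$. The cost is then $1$. If there are at least $m$ changes, some $m$ nodes carry alternating signs ending with a minus. The divided difference at these nodes gives $u_m-\eta\le0$, so the cost is $\eta$. The number of changes is binomial with parameters $j$ and $\Theta/2$. Hence (3.2) holds with $\kappa=1/2$.

For a signed measure $\lambda$ on $[0,1]$, put

$$\lambda_a=\int B_{k,a}\,d\lambda,\qquad \Delta(\lambda)=\sum_{a=m}^ka|\lambda_a| .$$

**Lemma 3.2.** *If $\|\lambda\|=1$, then, with $\kappa=1$,*

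$$R\ge\frac12\Big(1-4\big(n\Delta(\lambda)^2\big)^{1/3}\Big)\Big|\int H_j(\kappa\theta)\,\lambda(d\theta)\Big| .$$

*The same bound holds for $R'$ with $\kappa=1/2$.*

**Proof.** We may suppose that $\epsilon=(n\Delta(\lambda)^2)^{1/3}<1/4$. Put $\Delta_0=\sum_{a\ge m}|\lambda_a|$, and define the probability measure

$$\mu=(1-\epsilon)|\lambda|+\frac{\epsilon}{\Delta_0}\sum_{a\ge m}|\lambda_a|\,\delta_{a/k},$$

where the last term is omitted if $\Delta_0=0$. Consider two versions of the Example, in which

$$P_\pm\{\Theta\in d\theta,\ \eta=0\}=\tfrac12\big(\mu\pm(1-\epsilon)\lambda\big),\qquad P_\pm\{\Theta\in d\theta,\ \eta=1\}=\tfrac12\big(\mu\mp(1-\epsilon)\lambda\big).$$

By (3.2), their values of $F_j$ differ by $d=(1-\epsilon)|\int H_j(\kappa\theta)\lambda(d\theta)|$.

Let $A$ be the number of active technologies among the first $k$. Given $(A,\eta)$, the law of an observed scenario is the same in both models. If $A<m$, this law hardly depends on $\eta$. Indeed, subtracting from $\bar u$ the monic polynomial $v$ that vanishes at the nodes preserves the costs and turns $\eta=1$ into $\eta=0$. It shifts each other coordinate by at most $2^{m-1}$. So, up to an error $m2^m/L$ in total variation distance, the scenario is obtained from $(A,\eta1_{\{A\ge m\}})$ by a randomization common to both models.

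The Hellinger affinity of the two laws of this pair is

$$\sum_{a<m}\mu_a+\sum_{a\ge m}\sqrt{\mu_a^2-(1-\epsilon)^2\lambda_a^2}\ \ge\ 1-\chi,\qquad \chi=\sum_{a\ge m,\ \lambda_a\ne0}\frac{\lambda_a^2}{\mu_a}.$$

By (2.3), $\mu_a\ge\epsilon|\lambda_a|/(\Delta_0\sqrt{8a})$ for the indices in the last sum, so $n\chi\le3\epsilon^2$. The distance between the laws of the two samples is therefore at most

$$\sqrt{1-(1-\chi)^{2n}}+2nm2^m/L\le\sqrt6\,\epsilon+2nm2^m/L .$$

For any estimator, the two mean absolute errors add up to at least $d$ times one minus this distance. Letting $L\to\infty$ and using $(1-\epsilon)(1-\sqrt6\epsilon)\ge1-4\epsilon$ proves the lemma. □

# 4 Extrapolation from unlimited samples

Let $m\le r<j$ be integers, and let $e_m,\dots,e_j$ be independent standard exponential variables. Define

$$Y_1=\sum_{l=m}^r\frac{e_l}l,\qquad Y_2=\sum_{l=r+1}^j\frac{e_l}l,\qquad Z=Y_2-Y_1,\qquad p=p(r,j)=P\{Z>0\}.$$

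By Rényi's representation, $e^{-Y_1-Y_2}$ is distributed as the $m$th smallest of $j$ independent uniform variables. Hence

$$H_j(e^{-s})=P\{Y_1+Y_2\ge s\},\qquad s\ge0.\tag{4.1}$$

Likewise, $e^{-Y_1}$ is the $m$th smallest of $r$ uniform variables, and $e^{-Y_2}$ is the $(r+1)$st smallest of $j$ further ones. So $Z>0$ means that fewer than $m$ of the $r+m$ smallest pooled variables come from the first group:

$$p(r,j)=\binom{j+r}{r+m}^{-1}\sum_{a<m}\binom ra\binom j{r+m-a}.\tag{4.2}$$

Put $\sigma^2=\operatorname{Var}Z=\sum_{l=m}^jl^{-2}$ and $\gamma^3=\sum_{l=m}^rl^{-3}$. Elementary estimates give

$$\log\frac{jm}{r^2}-\frac2m\le EZ\le\log\frac{jm}{r^2},\qquad \sigma^2\le\frac2m,\qquad\gamma\le\sigma,\qquad\gamma^3\le\frac{\sigma^2}m .\tag{4.3}$$

The density $\phi$ of $Z$ is log-concave. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ ([10], Lemma 5.5).

As is customary for Müntz polynomials (see [13]), we use a Blaschke product. Let $\beta$ be the convolution of the signed measures $2le^{-ls}ds-\delta_0$ on $[0,\infty)$, $l=m,\dots,r$. Its Laplace transform is

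$$\hat\beta(z)=\prod_{l=m}^r\frac{l-z}{l+z}.$$

Thus $\beta$ has mass $1$, and on $(0,\infty)$ its density is a linear combination of $e^{-ms},\dots,e^{-rs}$. Writing $\mathcal L$ for the law and comparing transforms, we get

$$\beta*\mathcal L(-Y_1)=\mathcal L(Y_1).\tag{4.4}$$

On the imaginary axis $\hat\beta(\mathrm iy)=e^{-\mathrm is_0y+\mathrm i\vartheta(y)}$, where $s_0=2\sum_{l=m}^r1/l$ and $\vartheta(y)=2\sum_{l=m}^r(y/l-\arctan(y/l))$. Consequently

$$|\vartheta(y)|\le\gamma^3|y|^3,\qquad|\vartheta'(y)|\le2\gamma^3y^2.\tag{4.5}$$

So $\beta$ acts nearly as the shift by $s_0$ on functions that vary slowly at the scale $\gamma$. Both lemmas below rest on this fact.

**Lemma 4.1.** *There is $Q\in\mathcal Q_r$ with*

$$\|H_j-Q-p/2\|\le p/2+C\sqrt{p\gamma/\sigma}.$$

*In particular, the left hand side is at most $C\sqrt p$, and $\|Q\|\le C$.*

**Proof.** By (4.4), the density of $Y_1+Y_2$ is $\beta*\phi$. Split $\phi=\phi_-+\phi_+$ into its parts on the negative and positive half-lines. On $(0,\infty)$, the function $\beta*\phi_-$ is a linear combination of $e^{-ms},\dots,e^{-rs}$. By (4.1) there is thus $Q\in\mathcal Q_r$ such that, for $s\ge0$,

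$$H_j(e^{-s})-Q(e^{-s})=\int_s^\infty\delta_{s_0}*\phi_++D(s),\qquad D(s)=\int_s^\infty(\beta-\delta_{s_0})*\phi_+ .$$

The first integral lies in $[0,p]$. The function $D$ is continuous, vanishes for $s\le0$ and decays exponentially. Fourier inversion, (4.5), the Cauchy-Schwarz inequality and Plancherel's theorem give

$$\sup|D|\le\int\frac{\min\{2,\gamma^3|y|^3\}}{|y|}\,|\hat\phi_+(\mathrm iy)|\,dy\le C\gamma^{1/2}\|\phi_+\|_{L^2}.$$

It remains to note that $\|\phi_+\|_{L^2}^2\le p\sup\phi\le p/\sigma$. □

**Lemma 4.2.** *For every $\delta>0$ there is a signed measure $\lambda$ on $[0,1]$ such that:*

(i) $1\le\|\lambda\|\le1+C(\gamma/\delta)^3$;

(ii) $\int\theta^l d\lambda=0$ *for* $m\le l\le r$, *and* $|\int\theta^ld\lambda|\le(m/r)^{2l}$ *for* $0\le l<m$;

(iii) $\int H_j(\kappa\theta)\lambda(d\theta)\ge P\{Z\ge\delta-\log\kappa\}$ *for* $0<\kappa\le1$.

**Proof.** Fix a $C^\infty$ probability density $\psi$ supported in $[0,1]$. Put $\psi_\delta(s)=\psi(s/\delta)/\delta$ and $\ell=\beta*\psi_\delta$. Let $\lambda$ be the image of $\ell(s)ds$ under $s\mapsto e^{-s}$.

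The mass of $\lambda$ is $1$. The function $G(s)=\delta\ell(s_0+\delta s)-\psi(s)$ has the Fourier transform $(e^{\mathrm i\vartheta(y/\delta)}-1)\hat\psi(\mathrm iy)$. By (4.5), this transform and its derivative have $L^2$ norms at most $C(\gamma/\delta)^3$. Hence

$$\|G\|_{L^1}\le C\|(1+|s|)G\|_{L^2}\le C(\gamma/\delta)^3,$$

which proves (i).

The $l$th moment of $\lambda$ is $\hat\beta(l)\hat\psi_\delta(l)$. It vanishes for $m\le l\le r$. For $l<m$ we have $0<\hat\psi_\delta(l)\le1$ and $0<\hat\beta(l)\le e^{-ls_0}\le(m/r)^{2l}$. This proves (ii).

Reflecting (4.4) about the origin gives $\int P\{Y_1+Y_2\ge s+t\}\beta(ds)=P\{Z\ge t\}$. By (4.1), the integral in (iii) therefore equals $\int P\{Z\ge t-\log\kappa\}\psi_\delta(t)dt$, and (iii) follows. □

**Theorem 4.3.** *Let $m\le k<j$, let $p=p(k,j)$ be given by* (4.2), *and let $R_\infty=\lim_{n\to\infty}R(m,n,k,j)$. Then*

$$p^4/C\le R_\infty\le C\sqrt p\qquad\text{and}\qquad\Big|R_\infty-\frac p2\Big|\le\frac C{\min\{m,j-m\}^{1/12}} .$$

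**Proof.** Take $r=k$ and write $t=\gamma/\sigma\le1$. Lemmas 3.1 and 4.1 give $R_\infty\le p/2+C\sqrt{pt}$.

The measure of Lemma 4.2 annihilates $\mathcal Q_k$, so $\Delta(\lambda)=0$. Lemma 3.2, applied to $\lambda/\|\lambda\|$, and the bound $\phi\le1/\sigma$ give, for every $n$,

$$R\ge\frac{p-\delta/\sigma}{2\big(1+C(\gamma/\delta)^3\big)} .$$

The choice $\delta=p\sigma/2$ yields $R\ge p^4/C$. The choice $\delta=\sigma t^{3/4}$ yields $R\ge p/2-Ct^{3/4}$. Finally, $t^3\le1/(m\sigma)$ by (4.3), and $m^2\sigma^2\ge\frac14\min\{m,j-m\}$. □

For instance, let $m\to\infty$, $k/m\to\infty$ and $j=(k^2/m)\big(1+(t+o(1))/\sqrt m\big)$ with $t\in\mathbb R$ fixed. The central limit theorem for $Z$ then gives $R_\infty\to\frac12\Phi(t)$, where $\Phi$ is the standard normal distribution function.

# 5 Extrapolation from finite samples

We now show that, for $m=o(\log n)$, a sample of $n$ scenarios of size $k$ reaches as far as an unlimited sample of scenarios of size $\rho$.

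The ratio $I(t)/t^2$ increases from $1/2$ to $\log2$. Therefore

$$k\min\{k,\log_4n\}\le\rho^2\le k\min\{k,\log n\},\tag{5.1}$$

and $\rho^2\sim k\log n$ if $\log n=o(k)$. Since $I(t)=\sup_{y\ge0}(ty-\log\cosh y)$, we also have

$$e^{\rho y}\le\sqrt n\,\cosh^ky,\qquad y\ge0,\tag{5.2}$$

with equality at $y=\operatorname{artanh}(\rho/k)$ if $\rho<k$.

We use two classical facts about the ellipse $\mathcal E_y=\{z:|z|+|1-z|=\cosh y\}$, both due to Bernstein. A polynomial $Q$ of degree at most $r$ satisfies $|Q|\le e^{ry}\|Q\|$ on $\mathcal E_y$. If a polynomial $\sum_sc_sT_s(1-2z)$, expanded in Chebyshev polynomials, is bounded by $M$ on $\mathcal E_y$, then $|c_s|\le2Me^{-sy}$ ([20], Theorem 8.1).

**Lemma 5.1.** *Let $0<\alpha<1$. If $Q=\sum_ag_aB_{k,a}$ has degree at most $\alpha\rho$, then*

$$\max_a|g_a|\le C(1-\alpha)^{-1/2}n^{\alpha/2}\|Q\| .$$

**Proof.** We have $g_0=Q(0)$ and $g_k=Q(1)$. For $0<a<k$ put $\theta=a/k$, $w=1-\theta+\theta e^{\mathrm it}$ and $z=\theta e^{\mathrm it}/w$. Then $w^kQ(z)=\sum_lg_lB_{k,l}(\theta)e^{\mathrm ilt}$, and $z\in\mathcal E_y$ with $\cosh y=1/|w|$. By (5.2),

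$$|Q(z)|\le e^{\alpha\rho y}\|Q\|\le n^{\alpha/2}|w|^{-\alpha k}\|Q\| .$$

Also $|w|^2\le\exp(-4\theta(1-\theta)t^2/\pi^2)$ for $|t|\le\pi$. Hence

$$|g_a|B_{k,a}(\theta)\le\frac{n^{\alpha/2}\|Q\|}{2\pi}\int_{-\pi}^{\pi}|w|^{(1-\alpha)k}dt\le\frac{Cn^{\alpha/2}\|Q\|}{\sqrt{(1-\alpha)k\theta(1-\theta)}},$$

and (2.3) gives the assertion. □

**Lemma 5.2.** *Let $\lambda$ be the measure of Lemma 4.2, let $0<\theta_0\le1$, and let $\lambda'$ be the image of $\lambda/\|\lambda\|$ under $\theta\mapsto\theta_0\theta$. If $ry\ge2m+1$, then*

$$\Delta(\lambda')\le4k\theta_0r\,(\cosh y)\,Me^{2m-ry},\qquad M=\big(1+\theta_0(\cosh y-1)\big)^k .$$

**Proof.** For suitable signs, $\Delta(\lambda')=\|\lambda\|^{-1}\int G\,d\lambda$, where $G(z)=\sum_{a\ge m}\pm aB_{k,a}(\theta_0z)$. On $\mathcal E_y$ we have $|\theta_0z|+|1-\theta_0z|\le1+\theta_0(\cosh y-1)$, so $|G|\le k\theta_0(\cosh y)M$ there. The Chebyshev coefficients of $G$ thus satisfy $|c_s|\le2k\theta_0(\cosh y)Me^{-sy}$.

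Let $\Lambda$ be the linear functional that deletes from a polynomial its monomials of degree below $m$ and integrates the rest against $\lambda$. Then $\Lambda G=\int G\,d\lambda$, and $\Lambda$ vanishes on polynomials of degree at most $r$. The coefficient of $\theta^l$ in $T_s(1-2\theta)$ has modulus

$$\frac{4^l}{(2l)!}\prod_{i=0}^{l-1}|s^2-i^2|\le\frac{(2s)^{2l}}{(2l)!}.$$

By Lemma 4.2,

$$|\Lambda T_s(1-2\theta)|\le\|\lambda\|+\cosh(2sm/r)\le2\|\lambda\|e^{2sm/r}.$$

Consequently $\Delta(\lambda')\le4k\theta_0(\cosh y)M\sum_{s>r}e^{-s(y-2m/r)}$. Since $y-2m/r\ge1/r$, the last sum is at most $re^{2m-ry}$. □

We can now prove the main result.

**Theorem 5.3.** *Consider a sequence of quadruples $(m,n,k,j)$ with $m\le k<j$ and $n\to\infty$, and let $j^*$ be defined by* (1.3).

- *(a) If $m\to\infty$ and $\limsup j/j^*<1$, then $R\to0$ and $R'\to0$.*
- *(b) Let $m\to\infty$ and $m=o(\log n)$. If $\liminf j/j^*>1$, then $R\to1/2$. If $\liminf j/j^*>2$, then also $R'\to1/2$.*
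- *(c) If $m$ is fixed, each of the relations $R\to0$ and $R'\to0$ is equivalent to $j=o(k\min\{k,\log n\})$.*
- *(d) If $\log n=O(m)$ and $j/k\to\infty$, then $R\to1/2$ and $R'\to1/2$.*

**Proof.** By (5.1), the condition in (c) means $j/j^*\to0$.

We first prove (a) and the sufficiency in (c). Fix $\alpha<1$ with $\limsup j/j^*<\alpha^2$, and put $r=\lfloor\alpha\rho\rfloor$. In both cases $\rho\to\infty$, so $jm/r^2\sim j/(\alpha^2j^*)$. In particular, $m\le r\le k$ eventually. By (4.3) and Chebyshev's inequality,

$$p(r,j)\le\frac{2}{m\log^2(r^2/(jm))}\to0 .$$

Lemmas 3.1, 4.1 and 5.1 now give

$$R\le C\sqrt{p(r,j)}+C(1-\alpha)^{-1/2}n^{-(1-\alpha)/2}\to0 .\tag{5.3}$$

We turn to (b) and the necessity in (c). In both cases $m=o(\log n)$. Fix $\epsilon>0$. We claim that for large $n$ one can choose $r$ and $\theta_0$ so that, whatever the value of $\delta$, the measure $\lambda'$ of Lemma 5.2 satisfies

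$$m\le r\le k,\qquad r^2/\theta_0\le(1+\epsilon)^3\rho^2,\qquad n\Delta(\lambda')^2\to0 .\tag{5.4}$$

There are three cases.

1. If $k\le(1+\epsilon)\rho$, take $r=k$ and $\theta_0=1$. Then $\Delta(\lambda')=0$.

2. If $(1+\epsilon)\rho<k\le\log^2n$, take $\theta_0=1$, $r=\lceil(1+\epsilon)\rho\rceil$ and $y=\operatorname{artanh}(\rho/k)$. Here $n<4^k$, so $\rho\ge\log_4n$ by (5.1). Equality in (5.2) gives $\rho y\ge\frac12\log n$ and $Me^{-ry}\le n^{-1/2}e^{-\epsilon\rho y}\le n^{-(1+\epsilon)/2}$.

3. Otherwise $k>\log^2n$. Take $\theta_0=(\log^2n)/k$, $r=\lceil(1+\epsilon)\log^{3/2}n\rceil$ and $y=(\log n)^{-1/2}$. Then $r^2/\theta_0\sim(1+\epsilon)^2k\log n\sim(1+\epsilon)^2\rho^2$. Moreover, $\log M\le(\frac12+o(1))\log n$ and $ry\ge(1+\epsilon)\log n$, so again $Me^{-ry}\le n^{-(1+\epsilon)/2}$ for large $n$.

In the last two cases $y$ is bounded and, for large $n$, we have $k\theta_0\le\log^2n$, $r\le\log^2n$ and $ry\ge2m+1$. Since $e^{2m}=n^{o(1)}$, Lemma 5.2 gives $n\Delta(\lambda')^2\le n^{-\epsilon+o(1)}$. This proves (5.4).

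Let $\kappa=1$ for $R$ and $\kappa=1/2$ for $R'$. Apply Lemma 3.2 to $\lambda'$, and Lemma 4.2(iii) with $\kappa\theta_0$ in place of $\kappa$. By (4.3) and (5.4), the error in question is at least

$$(1-o(1))\,\frac{P\{Z-EZ\ge t\}}{2\big(1+C(\gamma/\delta)^3\big)},\qquad t=\delta+\frac2m+3\log(1+\epsilon)-\log\frac{\kappa j}{j^*}.\tag{5.5}$$

For (b), take $\delta=m^{-1/2}$ and $\epsilon$ so small that $\limsup t<0$. By (4.3), $\operatorname{Var}Z\to0$ and $(\gamma/\delta)^3\le2m^{-1/2}\to0$. Hence (5.5) tends to $1/2$.

For (c), suppose that $j/j^*$ stays away from zero along a subsequence, and take $\delta=\epsilon=1$. Along this subsequence $t\le t_0$ for some constant $t_0>0$. Fix $l_0$ with $\sum_{l=m}^{l_0}1/(2l)\ge t_0+2$. If $r\ge l_0$, consider the event that $e_l\le1/2$ for $m\le l\le l_0$. If $r<l_0$, consider the event $e_{r+1}\ge1+l_0(t_0+2)$. Either event has a probability bounded away from zero, and on it the variables involved contribute at least $t_0+2$ to $Z-EZ$. The rest of $Z-EZ$ is independent of the event, centered, and of variance at most $2$. It therefore exceeds $-2$ with probability at least $1/2$. So (5.5) stays away from zero.

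For (d), replace $n$ by $n'=\lceil\exp(m\sqrt{j/k})\rceil$. Then $m\to\infty$, $m=o(\log n')$, and eventually $n'\ge n$. By (5.1), the new value of $j^*$ is $O(\sqrt{jk})=o(j)$. The assertion follows from (b) and monotonicity in $n$. □

# 6 Approximating the randomly-sized recourse function from small scenarios

The coefficients in (3.1) do not depend on $x$, so extrapolation can be combined with uniform convergence. Let the true number $N$ of new technologies be finite and independent of the other data, with a known law. The expected recourse function is then

$$F(x)=\sum_{j\ge0}P\{N=j\}F_j(x).$$

We assume (A1)-(A3) for each $x\in X$, together with the following condition.

**(A4)** The function $b$ is jointly measurable in $(x,\omega)$, and its empirical means converge to its expectation uniformly in $x\in X$, almost surely. Both $\sup_{u\in U_0}|u|$ and $\sup_{x\in X}|b(x,\cdot)|$ have square integrable majorants.

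Theorem 3.1 of [16] states that, under such conditions and given a measurable dual feasible point, the empirical means of the optimal value of a linear program of fixed size converge uniformly in $x$, almost surely. It applies to every $f_S$, because the point of $U_S$ nearest to the origin is measurable.

Fix $k\ge m$. For $j\le k$ let $\hat F_{j,n}$ be the empirical mean of $f_j$. For $j>k$ let it be the estimator (3.1), with $\alpha_0=p(k,j)/2$ and with $Q$ taken from Lemma 4.1 for $r=k$. Put $\hat F_n=\sum_jP\{N=j\}\hat F_{j,n}$.

**Theorem 6.1.** *Under* (A1)-(A4), *almost surely,*

$$\limsup_{n\to\infty}\ \sup_{x\in X}|\hat F_n(x)-F(x)|\le C\sum_{j>k}P\{N=j\}\sqrt{p(k,j)} .$$

**Proof.** The polynomials of Lemma 4.1 are bounded, uniformly in $j$, in the finite dimensional space $\mathcal Q_k$. Hence $\hat F_n(x)$ is a constant plus a linear combination of the empirical means of $f_S(x,\cdot)$, $S\subseteq\{1,\dots,k\}$, with coefficients independent of $x$ and $n$. By the theorem just quoted, it converges to its expectation uniformly in $x$, almost surely. Lemmas 3.1 and 4.1 bound the distance of this expectation from $F(x)$. □

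The positive parts of Theorem 5.3 also hold uniformly over finite sets $X$ with $\log|X|\le n^{o(1)}$. Indeed, the terms averaged in (3.1) are bounded by $\max_a|g_a|$. By Hoeffding's inequality, taking the maximum over $X$ multiplies the last term of (5.3) by at most $\sqrt{2\log(2|X|)}$.

# 7 Concluding remarks

The upper bounds of sections 3-5 use only (2.1) and the fact that the sets $U_i$ are closed and convex. Under (A1)-(A3) they therefore hold as well for scenario programs with a linear objective, $m$ variables and exchangeable convex constraints.

The lower bounds are worst-case statements, and they rely on dependence within a scenario. If the technologies are independent of each other and of $(b,\xi_0)$, all $nk$ observed ones can be pooled, and the problem is a different one. We make no claim of computational efficiency, since (3.1) averages over many subproblems.

Two constants remain undetermined. For single-column technologies the transition has been located only between $j^*$ and $2j^*$. When $\log n=O(m)$, Theorem 5.3(d) excludes extrapolation by an unbounded factor, but does not identify the largest factor that can be reached.
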